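# The Expected Cost of Global Solution of Non-Linear Systems with Random Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of enclosing all solutions of $n$ equations $f(x)=s$ in a box, for a fixed map $f$ with Lipschitz derivative and a random vector $s$. Two methods are given which return one verified box per solution. In exact real arithmetic, the exponent of their expected cost is set by the amount of non-linearity relative to the spread of $s$.

For general systems with independent normal $s_i$, the cost is at most a polynomial times $\prod_i(1+\nu_i^2)^C$. Here $\nu_i$ is a slope bound for the non-linear part of the $i$-th equation divided by the standard deviation of $s_i$; the linear part is arbitrary. For networks of tunnel diodes with a fixed cubic characteristic, any positive semidefinite coupling of bounded diagonal, and independent sources of density at most $1/\sigma$, the cost is at most a polynomial times $(1+C/\sigma)^n$. It is thus polynomial when $\nu_i=O(\sqrt{(\log n)/n})$ and when $\sigma\ge n/\log n$, respectively. The first bound, and the second for $\sigma\ge3$, are optimal up to a constant factor in the exponent, since the expected number of solutions can be that large.

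## 1. Introduction

Let $X^0\subset R^n$ be a box, let $f:X^0\to R^n$ be of class $C^{1,1}$ (that is, have a Lipschitz derivative), and let $0<\varepsilon\le1$. We consider the global solution problem (GS problem) in a form which permits no clustering.

THE GS PROBLEM. *Find a list of boxes of width at most $\varepsilon$ in one-to-one correspondence with the $p$ solutions of*

$$f(x)=s,\qquad x\in X^0,\tag{1.1}$$

*each box containing the corresponding solution.*

Kolev [11] singled out the growth of the cost with $n$ as the main obstacle to interval methods for this problem. He proposed to enclose $f$ on each box by $Ax+B$, with a real matrix $A$ and an interval vector $B$. On a separable system describing ten tunnel diodes this reduced the number of iterations by about three orders of magnitude, and no clusters appeared. Methods based on linear programming [16], [17] have since solved systems of this kind with thousands of unknowns.

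The complexity bounds known to us do not account for such behaviour. Those in [3] and [15] depend on a stopping tolerance or on the conditioning of the solutions. Probabilistic analyses exist for counting zeros of polynomial systems [5] and for subdivision of polynomial hypersurfaces [4], with all coefficients perturbed. The resulting bounds are exponential in $n$ however large the perturbation is. Three difficulties have to be overcome.

1. Boxes are split in all $n$ coordinates, although the possibility of several solutions may be confined to a few directions.
2. The interval hull $A^{-1}B$ can cover the current box even when the non-linear terms are small in the Euclidean norm.
3. Nearly singular solutions produce clusters [13], so a bound free of condition numbers must show that they are rare.

In this paper only $s$ is random, in the spirit of smoothed analysis [14]. The methods are deterministic, and their output is correct whenever they stop. We obtain the following results, in which $\Pi$ is a polynomial factor specified below.

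**A. Passive coupling.** Let $f(x)=\varphi(x)+Hx$, where $H$ is symmetric positive semidefinite with bounded diagonal. Let each $\varphi_j(x_j)$ be a strongly increasing function plus a bounded bump, subject to uniform bounds (N1–N3 in Section 3). If the $s_j$ are independent with densities at most $1/\sigma$, the expected cost is at most $\Pi\cdot(1+C'/\sigma)^n$, where $C'$ depends only on those bounds (Theorem 3.1). No sparsity or low rank of $H$ is needed. For the diodes of [11] and $\sigma\ge3$, the expected number of solutions can reach $(1+4.8/\sigma)^n$.

**B. General form.** Let $X^0=[-1,1]^n$ and $|\partial f_i/\partial x_j-a_{ij}|\le m_{ij}$ on a slightly larger box. The matrix $A=(a_{ij})$ is arbitrary and may be singular. Let the $s_i$ be independent and normal with standard deviations $\sigma_i$, and put $\nu_i=\sum_jm_{ij}/\sigma_i$. The expected cost is at most

$$\Pi\cdot\prod_{i=1}^n(1+\nu_i^2)^{C}\tag{1.2}$$

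(Theorem 4.1). For every vector $\nu$ some such system has at least $\frac12\prod_i(1+\nu_i^2)^{1/73}$ solutions on average (Theorem 4.2). Hence, for data of polynomial logarithmic size, this class can be solved in expected polynomial time if and only if $\sum_i\log(1+\nu_i^2)=O(\log n)$. Within this range, the vector form of Kolev's method and Krawczyk's method can need exponentially many boxes under every splitting rule (Theorem 4.3).

The polynomial ranges require the spread of $s_i$ to be large compared with the bump (in A) or the non-linear part (in B) of a single equation. The lower bounds show that this restriction is necessary for these classes. The constants are large, and no claim of practical efficiency is made.

Several ingredients are borrowed. The local test is Kolev's enclosure combined with a contraction argument of Krawczyk's type [12]. The elimination in Section 4 is the global Lyapunov–Schmidt reduction of Berger and Podolak [1], used numerically in [2]. Section 3 uses the convexity of monotone networks [7]. Its list of candidate sets follows the idea of enumerating the few undecided variables in random knapsack and binary programs [6], [9]. What we add is a choice of reductions which leave the reduced right-hand side random, and for which a large order is too improbable to contribute to the cost.

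Cost is counted in exact real arithmetic. An arithmetic operation, a square root, a comparison and an evaluation of a given function or its first derivative each count as one operation. A singular value decomposition counts as $O(n^3)$. The bounds in our assumptions are part of the input. Throughout, $C$ denotes absolute constants. The symbol $\Pi$ denotes quantities bounded by a universal polynomial in $n$, $\log(2/\varepsilon)$ and the logarithm of a bound on the data, called $G$ or $\Gamma$ below.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The volume $\omega_k$ of the unit ball in $R^k$ satisfies

$$\omega_k\le(2\pi e/k)^{k/2},\qquad\omega_{k-1}\le k\omega_k/2.\tag{1.3}$$

If $F$ is $C^1$, $W$ is measurable and $s$ has density $\varrho$, the area formula [8] gives

$$\mathbf E\,\#\{x\in W:F(x)=s\}=\int_W|\det F'(x)|\,\varrho(F(x))\,dx.\tag{1.4}$$

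Section 2 analyses the subdivision procedure common to both methods. Sections 3 and 4 prove A and B, and Section 5 lists some open questions.

## 2. Solving Reduced Systems

### 2.1. The Subdivision Procedure

Let $F:R^n\to R^n$ be $C^1$. Let $\Omega=\Omega_1\times\dots\times\Omega_n$, where each $\Omega_j$ is a union of at most two intervals, not necessarily closed. We seek the solutions of $F(x)=s$ in $\Omega$. Let $G\ge2$ be such that $\Omega\subset[-G,G]^n$, $|F|\le G$ on $\Omega$, $\|F'\|\le G$ everywhere, and the density of $s$ is at most $G^n$.

A *reduction of order $k$* consists of

- an invertible linear change of variables $s\mapsto(b,u)\in R^k\times R^{n-k}$;
- an ellipsoid $E=\{t\in R^k:\sum t_i^2/r_i^2\le1\}$ and a number $r$, with $1/G\le r\le r_i\le G$;
- maps $\Phi:R^k\to R^k$ and $\xi:R^k\to R^n$, which depend on $u$ but not on $b$.

They must satisfy the following conditions.

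**R1.** The vectors $b$ and $u$ are independent, and the density of $b$ is at most $\gamma$.

**R2.** The map $\xi$ sends the solutions of $\Phi(t)=b$ bijectively onto those of $F(x)=s$. Moreover, $\xi(t)\in\Omega$ implies $t\in E$.

**R3.** We have $\|\Phi'\|\le4$, and both $\Phi'$ and $\xi$ are $G$-Lipschitz.

**R4.** The values $\Phi(t)$, $\Phi'(t)$, $\xi(t)$ can be computed to any accuracy $\theta$ from $t,u,\theta$ alone. For $t\in2E$ and $|s|\le G$, the cost is polynomial in $n$, $\log G$ and $\log(2+1/\theta)$.

For $\ell\ge0$ put $\rho=r2^{-\ell}$. The *cubes of level $\ell$* are the closed cells of the grid $(2\rho/\sqrt k)\mathbb Z^k$. Every point of such a cube is within $\rho$ of its centre. If $k=0$, there is one cube (a point) at each level, we put $\gamma=\operatorname{vol}E=r=1$, and the tests on $d$ and $Y$ below are omitted.

PROCEDURE 1. If $|s|>G$, return the empty list. Otherwise start with the cubes of level 0 which meet $E$. Process each cube $T$, with centre $t^c$, as follows.

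**Step 1.** Discard $T$ if it does not meet $E$.

**Step 2.** Without using $b$, compute $\tilde\Phi$, $\tilde x$ and a non-singular matrix $A_T$ such that

$$|\tilde\Phi-\Phi(t^c)|\le\min(\rho,G\rho^2),\quad|\tilde x-\xi(t^c)|\le G\rho,\quad\|A_T-\Phi'(t^c)\|\le G\rho.\tag{2.1}$$

Put $d=b-\tilde\Phi$. Discard $T$ if $|d|>5\rho$.

**Step 3.** Let $q_i$ be the $i$-th row of $A_T^{-1}$ and let $\eta=3G\rho^2$. Form the boxes $Y\subset R^k$ and $X_T\subset R^n$ given by

$$Y_i=t_i^c+q_id+\eta|q_i|\,[-1,1],\qquad X_T=\tilde x+2G\rho\,[-1,1]^n.\tag{2.2}$$

**Step 4.** Discard $T$ if $Y\cap T=\emptyset$ or $X_T\cap\Omega=\emptyset$. If $Y\subset\operatorname{int}T$, $X_T\subset\Omega$ and $4G\rho\le\varepsilon$, accept $T$ and output $X_T$. Otherwise split $T$ into its $2^k$ cubes of the next level.

*Remark.* To obtain $A_T$, approximate $\Phi'(t^c)$ within $G\rho/2$ and add $jG\rho I/(2k)$. At least one $j\in\{0,\dots,k\}$ gives a non-singular matrix. A cube meets $E$ exactly when $\sum_i\operatorname{dist}(0,T_i)^2/r_i^2\le1$. The initial cubes can therefore be listed coordinate by coordinate, without dead ends, at polynomial cost per cube.

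LEMMA 2.1. *If Procedure 1 stops, its output solves the GS problem for $F(x)=s$ in $\Omega$.*

*Proof.* By R3 and (2.1), for $t\in T$ we have $\xi(t)\in X_T$ and

$$\|\Phi'(t)-A_T\|\le2G\rho,\qquad|\Phi(t)-\tilde\Phi-A_T(t-t^c)|\le\eta.\tag{2.3}$$

Hence $\mathcal N(t)=t-A_T^{-1}(\Phi(t)-b)$ maps $T$ into $Y$. Suppose that $t\in T$, $\Phi(t)=b$ and $\xi(t)\in\Omega$. Then $t\in E$, $|d|\le4\rho+\rho$ and $t=\mathcal N(t)\in Y$, so $T$ is not discarded. On termination, every such $t$ therefore lies in an accepted cube.

If $Y\subset\operatorname{int}T$, then $\eta|q_i|<\rho/\sqrt k$ for every $i$. Consequently

$$\|A_T^{-1}\|\le\Big(\sum_i|q_i|^2\Big)^{1/2}<\frac\rho\eta=\frac1{3G\rho}.$$

By (2.3), $\|\mathcal N'\|\le2/3$ on $T$. Thus $T$ contains exactly one solution of $\Phi(t)=b$, and this solution is interior to $T$. Accepted cubes have disjoint interiors, so R2 gives the required correspondence. □

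### 2.2. The Expected Number of Cubes

THEOREM 2.1. *Assume R1–R4 and put $Z=62^k\gamma\operatorname{vol}E$. The number of initial cubes is at most $7^k\prod_i(r_i/r)$, and each costs at most $\Pi$. The expected cost of all later levels together is at most $\Pi\cdot(Z+2^{-n})$.*

*Proof.* A cube which meets $E$ has diameter at most $2r$ and so lies in $3E$. At level $\ell$ the number of such cubes is therefore at most

$$3^k\operatorname{vol}E\cdot\big(\sqrt k/(2\rho)\big)^k.\tag{2.4}$$

For $\ell=0$, this and (1.3) give the first assertion.

Let $N_\ell$ be the number of cubes split at level $\ell$. Fix $u$. This determines $\tilde\Phi$ and $A_T$ for every cube, whether or not the procedure reaches it. By R1, the test $|d|\le5\rho$ is passed with probability at most $\gamma\omega_k(5\rho)^k$. Multiply by (2.4). The powers of $\rho$ cancel, and $7.5\sqrt{2\pi e}<31$, so

$$2^k\,\mathbf EN_\ell\le Z\qquad(\ell\ge0).\tag{2.5}$$

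We next show that $\mathbf EN_\ell$ eventually decreases geometrically. When $4G\rho\le\varepsilon$, a cube can be split for only two reasons.

*Case A: $Y$ meets $T$ but is not contained in its interior.* Then some $Y_i$ contains an end-point of $T_i$, that is,

$$\big|q_id\pm\rho/\sqrt k\big|\le\eta|q_i|$$

for one of the signs. So $d$ lies in one of $2k$ slabs of thickness $2\eta$, however ill-conditioned $A_T$ may be. Each slab cuts a volume of at most $2\eta\,\omega_{k-1}(5\rho)^{k-1}$ out of the ball $|d|\le5\rho$. By (1.3), the slabs together occupy a fraction at most $2k^2G\rho$ of this ball. The contribution of Case A to $2^k\mathbf EN_\ell$ is thus at most $2k^2G\rho Z$.

*Case B: $Y\subset\operatorname{int}T$, and $X_T$ meets both $\Omega$ and its complement.* By the proof of Lemma 2.1, $T$ yields a solution $x\in X_T$ of $F(x)=s$, and distinct cubes of one level yield distinct solutions. This $x$ lies in $[-G-1,G+1]^n$, and some $x_j$ is within $4G\rho$ of an end-point of $\Omega_j$. The set of such points has volume at most $32nG\rho(3G)^{n-1}$. By (1.4), it contains on average at most $G^{2n}$ times that many solutions.

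Both contributions are proportional to $\rho=r2^{-\ell}$. Together with (2.5) they give

$$2^k\,\mathbf EN_\ell\le(Z+2^{-n})\min(1,2^{\ell_1-\ell})$$

for some $\ell_1\le C(n\log G+\log(2/\varepsilon))$. Level $\ell+1$ contains $2^kN_\ell$ cubes. By R4, each costs a polynomial in $n$, $\log G$ and $\ell$. Summation over $\ell$ finishes the proof. □

In particular, the procedure stops with probability one. No regularity of the solutions has been assumed.

## 3. Solving Separable Systems with Passive Coupling

### 3.1. The Method

We consider

$$\varphi_j(x_j)+(Hx)_j=s_j,\quad j=1,\dots,n,\qquad x\in X^0.\tag{3.1}$$

Assume that there are positive numbers $\lambda,\Lambda,w$, intervals $U_j=[c_j-w,c_j+w]\subset X_j^0$ and given functions $\bar\varphi_j$ with the following properties.

**N1.** The matrix $H$ is symmetric positive semidefinite, and $h_{jj}\le\Lambda$.

**N2.** The functions $\varphi_j$ and $\bar\varphi_j$ are $C^{1,1}$ on $X_j^0$ and coincide outside $U_j$. Moreover, $\bar\varphi_j'\ge\lambda$ and $|\varphi_j-\bar\varphi_j|\le\lambda w$.

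**N3.** Both $|\varphi_j'(x_j)|$ and $\bar\varphi_j'(x_j)$ are at most $\Lambda\exp(|x_j-c_j|/w)$.

**N4.** The $s_j$ are independent, with densities at most $1/\sigma_j$.

Let $\Gamma\ge2$ bound $\Lambda$, $w$, $1/w$, $1/\lambda$, $1/\sigma_j$ and the moduli of the end-points of $X^0$. Let it also bound, on $X_j^0$, the moduli of $\varphi_j$, $\bar\varphi_j$ and their derivatives, and the Lipschitz constants of these derivatives. We take $G=(n\Gamma)^C$ with $C$ sufficiently large.

Extend $\bar\varphi_j$ to $R$ along its tangents at the ends of $X_j^0$. The bounds on $\bar\varphi_j'$ remain valid. The monotone system

$$\bar\varphi(\bar x)+H\bar x=s\tag{3.2}$$

has the form $\Psi'(\bar x)=0$, where $\lambda I\preceq\Psi''\preceq GI$. It therefore has a unique solution.

Any system of this form can be solved to accuracy $\theta$ by the ellipsoid method [10]. Start from the ball of radius $|\Psi'(0)|/\lambda+\theta$ about the origin, cut along the gradient at the centre $y$, and stop when $|\Psi'(y)|\le\lambda\theta$. Since $\Psi'(y)\cdot(y-\bar x)\ge|\Psi'(y)|^2/G$, every earlier cut retains the ball of radius $\lambda\theta/G$ about $\bar x$. Each cut multiplies the volume by at most $e^{-1/(2n+2)}$. The cost is thus polynomial in $n$, $\log G$, $\log(2+|\Psi'(0)|)$ and $\log(2+1/\theta)$.

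LEMMA 3.1. *Let $x$ solve (3.1), let $S=\{j:x_j\in U_j\}$ and let $k=|S|$. Then $|\bar x_S-c_S|\le2w\sqrt k$.*

*Proof.* Put $\Delta=x-\bar x$. By (3.1) and (3.2),

$$\bar\varphi(x)-\bar\varphi(\bar x)+H\Delta=\bar\varphi(x)-\varphi(x).$$

The right-hand side has norm at most $\lambda w\sqrt k$. Taking the scalar product with $\Delta$ gives $\lambda|\Delta|^2\le\lambda w\sqrt k\,|\Delta|$. It remains to add $|x_S-c_S|\le w\sqrt k$. □

We now associate a reduction with each set $S$. Let $k=|S|$, and let $S'$ be the complement of $S$. Put $\Omega_j=U_j$ for $j\in S$ and $\Omega_j=X_j^0\setminus U_j$ otherwise. As $S$ varies, the sets $\Omega$ partition $X^0$.

For $j\in S$, let $\hat\varphi_j$ be the restriction of $\varphi_j$ to $U_j$, extended along its tangents. Then $|\hat\varphi_j'|\le3\Lambda$. Define $F$ as the left-hand side of (3.1), with $\varphi_j$ replaced by $\hat\varphi_j$ for $j\in S$ and by $\bar\varphi_j$ for $j\in S'$. This changes nothing on $\Omega$.

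For $y\in R^S$, define $v(y)$ and $J(y)$ by

$$\bar\varphi_{S'}(v)+H_{S'S'}v+H_{S'S}\,y=s_{S'},\qquad J(y)=H_{SS}\,y+H_{SS'}\,v(y).\tag{3.3}$$

The equation for $v$ is of the same type as (3.2). Differentiating gives

$$J'=H_{SS}-H_{SS'}\big(H_{S'S'}+\bar\varphi_{S'}'(v)\big)^{-1}H_{S'S}.\tag{3.4}$$

This is a Schur complement of a positive semidefinite matrix, so

$$0\preceq J'\preceq H_{SS}.\tag{3.5}$$

Write $M=\Lambda I+H_{SS}=V\operatorname{diag}(\mu_i)V^T$ with $V$ orthogonal. Put $P=V\operatorname{diag}(\mu_i^{-1/2})$, so that $P^TMP=I$. With $y=c_S+Pt$, set

$$\begin{gathered}b=P^Ts_S,\quad u=s_{S'},\quad\xi(t)=(y,v(y)),\quad\Phi(t)=P^T\big(J(y)+\hat\varphi_S(y)\big),\\ E=\{t:|Pt|\le w\sqrt k\},\qquad r_i=w\sqrt{k\mu_i},\qquad r=w\sqrt{k\Lambda}.\end{gathered}\tag{3.6}$$

For empty $S$, the conventions of Section 2.1 apply.

PROCEDURE 2. If $|s|>G$, return the empty list. Otherwise compute $x^*$ with $|x^*-\bar x|\le w$. Call $S$ a *candidate* if

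$$\sum_{j\in S}\big((x_j^*-c_j)^2-9w^2\big)\le0.\tag{3.7}$$

For every candidate, run Procedure 1 with the reduction (3.6). Join the resulting lists.

The candidates can be listed at polynomial cost per candidate. Indeed, decide the membership of the indices one at a time. A partial choice can be completed exactly when its sum in (3.7), plus all the remaining negative terms, is non-positive.

### 3.2. The Expected Cost

Put $\alpha_S=\prod_{j\in S}(\Lambda w/\sigma_j)$.

LEMMA 3.2. *Formulae (3.6) define a reduction with $\gamma\operatorname{vol}E\le9^k\alpha_S$ and at most $10^k$ initial cubes. The probability that $S$ is a candidate is at most $C^k\alpha_S$.*

*Proof.* Condition R1 holds with $\gamma=(\det M)^{1/2}\prod_{j\in S}\sigma_j^{-1}$, and R2 holds by construction. By (3.5),

$$-3M\preceq J'+\hat\varphi_S'\preceq3M,$$

whence $\|\Phi'\|\le3$. We have $\|H\|\le n\Lambda$, and the inverse in (3.4) has norm at most $1/\lambda$ for every $v$. Therefore $v(y)$ is Lipschitz in $y$, and (3.4) is Lipschitz in $v$, with constants polynomial in $n\Gamma$. This proves R3. Solving (3.3) by the ellipsoid method gives R4.

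The remaining assertions are trivial for $k=0$, so let $k\ge1$. By Hadamard's inequality, $\det M\le(2\Lambda)^k$. Hence

$$\gamma\operatorname{vol}E=\det M\cdot\omega_k(w\sqrt k)^k\prod_{j\in S}\sigma_j^{-1}\le9^k\alpha_S.$$

Also $\prod_i(r_i/r)\le2^{k/2}$, so Theorem 2.1 allows at most $10^k$ initial cubes.

If $S$ is a candidate, then $y=\bar x_S$ lies in the ball $|y-c_S|\le4w\sqrt k$ and solves $J(y)+\bar\varphi_S(y)=s_S$. On this ball, $\sum_{j\in S}|y_j-c_j|\le4wk$. Hadamard's inequality, (3.5) and N3 therefore give

$$0<\det(J'+\bar\varphi_S')\le\prod_{j\in S}2\Lambda e^{|y_j-c_j|/w}\le(2e^4\Lambda)^k.$$

The ball has volume at most $(17w)^k$. Fixing $s_{S'}$ and applying (1.4) in $R^k$ yields the last assertion. □

THEOREM 3.1. *Under N1–N4, Procedure 2 solves the GS problem for (3.1) at expected cost at most*

$$\Pi\cdot\prod_{j=1}^n\Big(1+\frac{C\Lambda w}{\sigma_j}\Big).\tag{3.8}$$

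*Proof.* By Lemma 3.1, the set $S$ belonging to any solution is a candidate. Correctness now follows from Lemma 2.1, since the sets $\Omega$ are disjoint.

The initial cubes for $S$ are processed only if $S$ is a candidate. By Lemma 3.2, their expected cost, including the cost of listing $S$, is at most $\Pi\cdot C^{|S|}\alpha_S$. By Theorem 2.1, the later levels cost at most $\Pi\cdot(C^{|S|}\alpha_S+2^{-n})$ on average. The sum over all $2^n$ sets $S$ is bounded by (3.8). □

### 3.3. An Example

The diodes in [11] have the characteristic

$$\varphi(x)=2.5x^3-10.5x^2+11.8x=2.5y^3-2.9y+2.8,\qquad y=x-1.4.$$

Put $\bar\varphi=\varphi+5y(1-y^2/4)^2$ for $|y|\le2$, and $\bar\varphi=\varphi$ elsewhere. For $|y|\le2$ we find $\bar\varphi'=2.1+25y^4/16$ and $|\varphi-\bar\varphi|<3$. Everywhere, both $|\varphi'|$ and $\bar\varphi'$ are at most $7.5y^2+3\le20e^{|y|/2}$. Thus N2 and N3 hold with $\lambda=w=2$ and $\Lambda=20$.

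COROLLARY 3.1. *Let all $\varphi_j$ equal this cubic, and let $X^0\supset[-1,4]^n$. Let $H$ be any symmetric positive semidefinite matrix with $h_{jj}\le20$. If the $s_j$ are independent with densities at most $1/\sigma$, the expected cost is at most $\Pi\cdot(1+C/\sigma)^n$. This is $\Pi\cdot n^{O(1)}$ for $\sigma\ge n/\log n$.*

The coupling in [11] is the all-ones matrix, and the right-hand sides there are consecutive integers. The corollary thus covers independent sources spread over a range of the same length, for this coupling and for dense couplings of full rank.

The threshold $n/\log n$ cannot be lowered. Take $H=0$, let $s_j$ be uniform on an interval of length $\sigma\ge3$ centred at $2.8$, and let $X^0$ contain all the solutions. The $j$-th equation has three solutions if $|s_j-2.8|\le1.2$, and at least one otherwise. Therefore

$$\mathbf Ep\ge(1+4.8/\sigma)^n,$$

which is superpolynomial when $\sigma=o(n/\log n)$.

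## 4. Solving Systems with an Arbitrary Linear Part

### 4.1. The Method

By scaling, let $X^0=[-1,1]^n$. Let $f$ be $C^{1,1}$ on $X^+=(1+1/\Gamma)X^0$, and suppose that there

$$|\partial f_i/\partial x_j-a_{ij}|\le m_{ij}.\tag{4.1}$$

Put $\beta_i=\sum_jm_{ij}$. On $X^0$ we then have an enclosure of Kolev's form, $f(x)\in Ax+B$ with $B_i=f_i(0)+[-\beta_i,\beta_i]$.

Let the $s_i$ be independent and normal, with arbitrary means and standard deviations $\sigma_i$. Put

$$\nu_i=\beta_i/\sigma_i,\qquad K=\sum_i\min(\nu_i^2,1).$$

The number $\Gamma\ge2$ is also assumed to bound $|f(0)|$, $|a_{ij}|$, $m_{ij}$, $\sigma_i$, $1/\sigma_i$ and the Lipschitz constant of $f'$. For separable systems, $f_i(x)=\sum_jf_{ij}(x_j)$, the assumptions are needed only on $X^0$, since each $f_{ij}$ can be extended along its tangents.

Subtract $f(0)$ from both sides of (1.1), and divide the $i$-th equation by $\max(\sigma_i,\beta_i)$. Keeping the same notation, we now have

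$$f(0)=0,\qquad\beta_i=\min(\nu_i,1),\qquad\sigma_i=1/\max(\nu_i,1).\tag{4.2}$$

Let $\chi$ be the odd function whose derivative equals 1 on $[0,1]$, decreases linearly to 0 on $[1,1+1/\Gamma]$, and vanishes thereafter. Applying $\chi$ componentwise, put

$$g(x)=f(\chi(x))-A\chi(x),\qquad F(x)=Ax+g(x),\qquad\Omega=X^0.$$

Then $F$ is $C^{1,1}$ on $R^n$ and equals $f$ on $X^0$. Moreover, $|\partial g_i/\partial x_j|\le m_{ij}$ everywhere. Again we take $G=(n\Gamma)^C$.

We need a Euclidean norm in which $g$ is 1-Lipschitz and $X^0$ is small. As in Schur's test, put

$$\lambda_j=\frac{10^{-4}}n+\sum_i\beta_im_{ij},\qquad Q=\operatorname{diag}\big(\sqrt{\lambda_j}\big),\qquad r^2=\sum_j\lambda_j=K+10^{-4}.$$

For $\Delta=x-y$, the Cauchy–Schwarz inequality gives

$$|g(x)-g(y)|^2\le\sum_i\Big(\sum_jm_{ij}|\Delta_j|\Big)^2\le\sum_i\beta_i\sum_jm_{ij}\Delta_j^2\le|Q\Delta|^2.\tag{4.3}$$

On the other hand, $|Qx|\le r$ on $X^0$. This radius depends on $K$ alone.

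Take a singular value decomposition $AQ^{-1}=UDV^T$, with the singular values in increasing order. In the variables $z=V^TQx$ the system reads

$$Dz+h(z)=U^Ts,\qquad h(z)=U^Tg(Q^{-1}Vz).$$

By (4.3), $h$ is 1-Lipschitz, and $h(0)=0$. Let $k$ be the number of singular values smaller than 2. Split $z=(t,v)$, $U^Ts=(b,u)$, $h=(h_1,h_2)$ and $D=\operatorname{diag}(D_1,D_2)$ after the first $k$ coordinates. The last $n-k$ equations become

$$v=D_2^{-1}\big(u-h_2(t,v)\big).\tag{4.4}$$

The right-hand side is a contraction in $v$ with factor $1/2$. Denote its fixed point by $v(t)$, and set

$$\Phi(t)=D_1t+h_1(t,v(t)),\qquad\xi(t)=Q^{-1}V(t,v(t)),\qquad E=\{|t|\le r\}.\tag{4.5}$$

PROCEDURE 3. If $|b|>3r$, return the empty list. Otherwise run Procedure 1 with (4.5).

### 4.2. The Expected Cost

LEMMA 4.1. *If $s$ is normal with identity covariance, then (4.5) defines a reduction with $\gamma=(2\pi)^{-k/2}$.*

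*Proof.* Condition R1 holds because $U$ is orthogonal. Condition R2 holds because $|z|\le r$ on $X^0$.

By (4.4), increments satisfy $|\Delta v|\le(|\Delta t|+|\Delta v|)/2$. So $v(t)$ is 1-Lipschitz, and $\Phi$ is $(2+\sqrt2)$-Lipschitz. Partition $L(z)=D+h'(z)$ into blocks. For every $z$ we have $\|L_{22}^{-1}\|\le1$, and

$$\Phi'(t)=L_{11}-L_{12}L_{22}^{-1}L_{21}\quad\text{at }z=(t,v(t)).$$

This expression is Lipschitz in $z$, with a constant polynomial in $n\Gamma$. Since also $\|Q^{-1}\|\le100\sqrt n$, R3 follows.

Finally, $|v(t)|\le|u|+|t|$, and each iteration of (4.4) started from $v=0$ at least halves the error. This gives R4. □

THEOREM 4.1. *Under the assumptions of Section 4.1, and for every matrix $A$, Procedure 3 solves the GS problem at expected cost at most*

$$\Pi\cdot e^{CK}\prod_{i=1}^n\max(\nu_i,1).\tag{4.6}$$

*In particular, (1.2) holds.*

*Proof.* A solution in $X^0$ satisfies $|b|\le2|t|+|z|\le3r$. Hence the initial test loses no solution, and correctness follows from Lemma 2.1, which does not involve the distribution of $s$.

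By (4.2), the density of $s$ is at most $\prod_i\max(\nu_i,1)$ times the normal density with the same mean and identity covariance. The cost is a non-negative function of $s$. It is therefore enough to prove the bound $\Pi\cdot e^{CK}$ for identity covariance.

For $k=0$ this follows at once from Theorem 2.1. For $k\ge1$, the initial test is passed with probability at most $3^k\gamma\operatorname{vol}E$. There are at most $7^k$ initial cubes, so the expected number processed is at most $Z$. By Theorem 2.1, the total expected cost is at most $\Pi\cdot(1+Z)$. Using (1.3) and the inequality $(ea/k)^k\le e^a$, we obtain

$$Z\le\Big(\frac{62^2e\,r^2}k\Big)^{k/2}\le e^{1922r^2}\le2e^{1922K}.$$

The last bound does not involve $k$, and (4.6) follows. For (1.2), note that $\min(\nu^2,1)\le\log_2(1+\nu^2)$. □

For small perturbations, a preliminary subdivision exploits second derivatives.

COROLLARY 4.1. *Suppose in addition that $f$ is $C^2$ and $|\partial^2f_i/\partial x_j\partial x_l|\le M_{ijl}$ on $X^+$. If $\sum_{j,l}M_{ijl}\le\kappa\sigma_i$ for all $i$, where $\kappa\ge1$, then the GS problem can be solved at expected cost at most $\Pi\cdot(C\sqrt\kappa)^n$.*

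*Proof.* Cut $X^0$ into $\lceil\sqrt\kappa\rceil^n$ equal cubes, assigning common faces so that the sets $\Omega$ are disjoint. Rescale each cube to $[-1,1]^n$, and take for $A$ the Jacobian at its centre. Then (4.1) holds with $\nu_i\le3/2$. Apply Theorem 4.1 to each cube. □

The next theorem shows that no method can substantially improve these bounds, because the output alone may be as long.

THEOREM 4.2. *Let $s$ be standard normal. For every $\nu_1,\dots,\nu_n\ge0$ there is a separable system satisfying (4.1) with $\beta_i=\nu_i$, whose data are bounded by a polynomial in $n$ and $\max\nu_i$, such that*

$$\mathbf Ep\ge\tfrac12\prod_i(1+\nu_i^2)^{1/73}.\tag{4.7}$$

*There is also such a system with $\mathbf Ep\ge\prod_i(0.4\nu_i)$. For every $\kappa\ge1$ there is a system as in Corollary 4.1 with $\mathbf Ep\ge(0.1\sqrt\kappa)^n$.*

*Proof.* Let $\zeta$ be a standard normal variable, $0<\alpha\le1$, and $q$ a positive integer. If $|\zeta|<\alpha$, the equation $\alpha\sin(\pi qt)=\zeta$ has at least $2q$ solutions in $[-1,1]$. This event has probability at least $0.68\alpha$, so there are at least $1.36q\alpha$ solutions on average.

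For $a>0$ put $q=\lceil a/\pi\rceil$ and $\psi_a(t)=\sin(\pi qt)/(\pi q)$. Then $|\psi_a'|\le1$, and $a\psi_a(t)=\zeta$ has at least $0.4a$ solutions on average. Taking $n$ uncoupled equations proves the second assertion. For the third, take $q=\lceil\sqrt\kappa/\pi\rceil$ and $\alpha=\kappa/(\pi q)^2$.

To prove (4.7), divide the indices into blocks. Each $i$ with $\nu_i\ge5$ forms its own block. Collect the other indices greedily into blocks $I$ with $25\le\sum_{i\in I}\nu_i^2<50$. This leaves a remainder whose sum of squares is less than 25.

In each block choose an index $j_0$ and an orthonormal basis $(u_j)_{j\in I}$ of $R^I$ with $u_{j_0}=\nu_I/|\nu_I|$, where $\nu_I=(\nu_i)_{i\in I}$. Take the equations

$$\psi_{|\nu_I|}(x_{j_0})\,\nu_I+4n\sum_{j\in I\setminus\{j_0\}}x_ju_j=s_I.$$

For $i$ in the remainder take $4nx_i=s_i$. This system satisfies (4.1) with $\beta_i=\nu_i$.

In the chosen bases the equations are uncoupled, and their right-hand sides are independent standard normal variables. By Chebyshev's inequality, all the unknowns entering linearly lie in $[-1,1]$ with probability at least $15/16$. Hence

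$$\mathbf Ep\ge\tfrac{15}{16}\prod_I0.4|\nu_I|.$$

Each block satisfies $(0.4|\nu_I|)^{73}\ge\prod_{i\in I}(1+\nu_i^2)$. This is clear for a single $\nu_i\ge5$, and for the other blocks it follows from $2^{73}>e^{50}$. The remainder contributes less than $e^{25/73}$ to the product in (4.7), and $\frac{15}{16}e^{-25/73}>\frac12$. □

### 4.3. An Example

We finally show that the polynomial range is not reached by two standard interval methods. Let $n$ be a power of 2, and let $W$ be an orthogonal matrix with entries $\pm n^{-1/2}$. Consider

$$(Wx)_i+\theta\big(x_i^2-\tfrac12\big)=s_i,\qquad x\in[-1,1]^n,\qquad\theta=5/\sqrt n.\tag{4.8}$$

Let the $s_i$ be independent and normal, with mean 0 and standard deviation $\sigma=1/(2\sqrt{\ln n})$. Then $\sum_i\nu_i^2=400\ln n$, so Procedure 3 has polynomial expected cost.

THEOREM 4.3. *With probability tending to 1 as $n\to\infty$, the vector form of Kolev's method (Procedure 2 of [11]) generates at least $1.01^n$ boxes on (4.8), whatever splitting rule is used. The same holds for Krawczyk's method with expansion at the midpoint and the inverse midpoint preconditioner.*

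*Proof.* With probability tending to 1, we have $|s|\le2\sigma\sqrt n$ and $W^Ts\in[-1,1]^n$. Assume both.

On a box $X\subset X^0$ with centre $c$ and radii $\delta_j$, Kolev's method computes $Y=R(s-B)$, where

$$R=(W+2\theta\operatorname{diag}c)^{-1},\qquad B_j=\theta\big(-c_j^2-\tfrac12+[0,\delta_j^2]\big).$$

Krawczyk's box is obtained by replacing $[0,\delta_j^2]$ with $[-2\delta_j^2,2\delta_j^2]$, and so contains $Y$.

Call $X$ large if $\operatorname{vol}X\ge0.99^n\operatorname{vol}X^0$. For a large box, the inequality of arithmetic and geometric means gives $\sum_j(1-\delta_j)\le0.01n$. Since $|c_j|\le1-\delta_j$, the end-points of $B_j$ are within $2\theta(1-\delta_j)$ of $-\theta/2$ and $\theta/2$, respectively. Thus each component of $W^TB$ contains $[-2.4,2.4]$, and each component of $W^T(s-B)$ contains $[-1.4,1.4]$.

For large $n$ we have $\|R-W^T\|\le3\theta$. Replacing $W^T$ by $R$ therefore moves each end-point by at most

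$$3\theta\big(2\sigma\sqrt n+1.5\,\theta\sqrt n\big)=30\sigma+22.5\,\theta,$$

which tends to 0. Hence, for large $n$, $Y$ contains $X^0$ in its interior for every large box. Such a box can be neither reduced, discarded nor verified, and must be split. The first boxes on each branch which are not large cover $X^0$. There are consequently more than $0.99^{-n}>1.01^n$ of them. □

## 5. Conclusion

For two classes of systems with random right-hand sides, the expected cost of the GS problem has been determined up to a polynomial factor and a constant in the exponent. For general $C^{1,1}$ systems with independent normal right-hand sides, the exponent is $\sum_i\log(1+\nu_i^2)$. For the diode networks of Corollary 3.1 with $\sigma\ge3$, it is $n/\sigma$. In both cases verification costs at most a polynomial in the size of the problem and the largest expected number of solutions in the class. This comparison concerns the class: an individual system with few solutions may still be expensive.

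Several questions remain open. We do not know whether the bound on the diagonal of $H$ can be removed from Theorem 3.1, or whether Theorem 4.1 holds for uniformly distributed tolerances. Theorem 4.3 does not cover the linear programming iteration proposed in [11], which with a suitable splitting rule might also be polynomial in our range. Finally, a practical implementation would require an analysis of rounding errors and much smaller constants.
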